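# Learning the Objective of an Optimizing Agent Subject to Hidden Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Purchases, routes, production plans and image labelings are often modeled as solutions of an optimization problem whose cost carries a random linear term that the observer never sees. We study how to learn such a model from decisions alone, when the objective depends linearly on $k$ unknown parameters. Existing convex estimators are either inconsistent or can need a number of samples exponential in the size of the problem. We show that the exact log-likelihood is concave in the parameters for every piecewise smooth optimization problem, including constrained, mixed-integer and non-convex ones. Maximum likelihood learns the law of the decisions to squared Hellinger error $\varepsilon$ from $\tilde O(k/\varepsilon)$ samples, which is optimal up to a logarithm. No curvature, margin or identifiability condition is needed. We attain this guarantee with polynomially many arithmetic operations and calls to a solver for the agent's own problem, and extend it to adaptively chosen instances. Finally, we show that proper learning becomes NP-hard if the minimizer is replaced by the equilibrium of a strongly monotone linear operator.

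## 1 Introduction

Let $K\subset\mathbb R^d$ be a compact set of feasible decisions, and let $f_0,f_1,\dots,f_k$ be known continuous functions on $K$. For $\theta\in\mathbb R^k$ write $f_\theta=f_0+\sum_{j=1}^k\theta_jf_j$. An agent with parameter $\theta^*$ draws a *shock* $\xi\sim\mathcal N(0,I_d)$ and chooses

$$Y=\operatorname*{arg\,min}_{y\in K}\ \{f_{\theta^*}(y)-\langle\xi,y\rangle\}.\tag{1}$$

We call (1) the *forward problem*. The set $K$ and the features $f_j$ may change from one observation to the next. We see them and the decision $Y$, but not $\xi$, and we wish to predict future decisions. This inverse optimization problem appears in several fields.

1. *Revealed preferences.* Here $K$ is a budget set, $-f_\theta$ is a utility, and $\xi$ is unobserved variation in taste [29, 6]. Some goods are typically not bought, so constraints bind.
2. *Perturb-and-MAP models.* Here $K$ is a set of labelings, matchings or paths, and (1) is a generative model that is sampled by one call to a combinatorial solver [23, 26, 14, 4].
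3. *Control and network flows.* A controller or a population of drivers minimizes a convex cost under capacity constraints, and the curvature of the cost is among the unknowns [17, 5].

Three families of methods are in use. The first minimizes a convex measure of how far each decision is from optimal [17, 5, 21]. Such fitting is well understood without noise [3, 12], but is inconsistent with it. For $f_\theta(y)=\theta y^2/2$ on $[-1,1]$ with $\theta\in[1,2]$, these residuals all increase with $\theta$, so the estimate is always $1$. Aswani, Shen and Siddiq [2] proved inconsistency under measurement noise, and showed that their consistent alternative is NP-hard to compute.

The second family matches the means of the features, or equivalently minimizes a Fenchel–Young loss [23, 4]. This is convex and consistent, but it can need exponentially many samples (Proposition 1). The third works with the likelihood, by local search or Markov chain Monte Carlo [29, 26, 6, 8], and to our knowledge has no bound on its running time.

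The closest polynomial-time guarantees concern the mean of a Gaussian observed through a fixed convex partition [13, 16]. They apply to linear objectives, where the cells are the normal cones of $K$, and their bounds depend on how much information the partition preserves. They do not cover unknown curvature or unknown interactions, because the partition then moves with $\theta$. It has thus remained open whether (1) admits an estimator that is both tractable and statistically efficient. We show that it does.

- The log-likelihood is concave in $\theta$ for every piecewise smooth forward problem. Neither $K$ nor $f_\theta$ has to be convex (Lemma 1).
- Maximum likelihood needs $\tilde O(k/\varepsilon)$ samples, whatever the feasible sets and the known part $f_0$ of the objective (Theorem 1). This is nearly optimal (Proposition 1).
- The same guarantee is achieved in polynomial time given a forward solver (Theorem 2), and there is an online counterpart (Corollary 1).
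- No such result holds for monotone equilibrium problems unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3).

**Organization of the paper:** Section 2 defines the model and its likelihood. Section 3 contains the results and the lemmas behind them. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Appendix.

**Notation:** We write $|\cdot|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\gamma$ for the density of $\mathcal N(0,I_d)$, and $\phi,\Phi$ for the standard normal density and distribution function. For laws $P,Q$ with densities $p,q$, we set $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{pq}$. Then $\mathrm{Hel}^2\le\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$, where TV is total variation distance. The letters $c,C$ denote positive absolute constants, and $\log0=-\infty$.

## 2 Problem Setup

A *context* is a tuple $u=(K,f_0,\dots,f_k)$, and all objects are assumed to depend measurably on it. Let $P_\theta(\cdot\mid u)$ be the law of the decision (1) under parameter $\theta$. We observe $n$ independent pairs $(u_i,y_i)$, where $u_i$ has an arbitrary unknown distribution and $y_i\sim P_{\theta^*}(\cdot\mid u_i)$. The parameter $\theta^*$ lies in a known convex body $\Theta\subset[-R,R]^k$ with $R\ge1$. The error of an estimate is

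$$\mathrm{err}(\theta)=\mathbb E_u\,\mathrm{Hel}^2\big(P_\theta(\cdot\mid u),P_{\theta^*}(\cdot\mid u)\big).$$

We assume throughout that contexts are *piecewise smooth*. This means that $K$ is a countable disjoint union of $C^2$ embedded manifolds, called strata, on each of which every $f_j$ is $C^2$. Every semialgebraic problem has this property [9], including linear, quadratic, semidefinite, polynomial and mixed-integer programs. Let $\lambda$ be the sum of the volume measures of the strata, with counting measure on strata of dimension zero.

Let $f$ be continuous on $K$ and $C^2$ on each stratum. Let $y$ lie in a stratum $M$ of dimension $m$. We write $\operatorname{grad}f(y)$ and $\operatorname{Hess}f(y)$ for the derivatives along $M$, computed in the chart that inverts orthogonal projection onto the tangent space at $y$. Define

$$\partial f(y)=\{\xi:\ f(z)-\langle\xi,z\rangle\ge f(y)-\langle\xi,y\rangle\ \text{ for all }z\in K\},\qquad H_f(y,\xi)=\operatorname{Hess}\,(f-\langle\xi,\cdot\rangle)(y).$$

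Thus $\partial f(y)$ is the set of shocks that make $y$ globally optimal. By the first-order condition it lies in the translate of the normal space by $\operatorname{grad}f(y)$. We give this affine space its $(d-m)$-dimensional Lebesgue measure, which is a unit mass if $m=d$. By the second-order condition, $H_f(y,\xi)\succeq0$ for $\xi\in\partial f(y)$. For a Borel weight $w\ge0$, put

$$p_{f,w}(y)=\int_{\partial f(y)}w(\xi)\,\det H_f(y,\xi)\,d\xi,\qquad p_\theta=p_{f_\theta,\gamma},\tag{2}$$

where the determinant is $1$ if $m=0$. We will see that $p_\theta$ is the density of the decision. The estimator we study is an exact or approximate solution of

$$\max_{\theta\in\Theta}\ \ell_n(\theta),\qquad \ell_n(\theta)=\sum_{i=1}^n\log p_\theta(y_i\mid u_i).\tag{3}$$

Changes of variables like (2) are used in demand estimation [29] and, with curvature terms, in selective inference for convex programs [27]. Concavity is known in several special cases. For finite $K$ it follows from Prékopa's theorem ([7]; see also [14]). For smooth unconstrained problems it follows from concavity of the log-determinant, as in [18] and, for quadratic objectives, [25]. For the scalar Tobit model it is due to Olsen [22].

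**Remark 1** (*Other shock laws*). A known shock covariance reduces to the identity by a linear change of variables. If $f_0=0$, an unknown noise level $\sigma$ is absorbed by learning $\theta/\sigma$. Lemma 1 holds with any log-concave density in place of $\gamma$. ∎

**Remark 2** (*Identifiability and unbounded sets*). Different parameters may induce the same decisions, which is why we measure error by prediction. An unbounded feasible set can be intersected with a large box. This changes the decision only when it would have left the box. ∎

## 3 A Concave Likelihood and Statistical Guarantees

We first show that (3) is a convex optimization problem. We then state the guarantees and describe their proofs.

**Lemma 1** (Density and concavity). *Fix a context, and let $f$ be as above.*

*(i) The minimizer $Y_f(\xi)$ of $f-\langle\xi,\cdot\rangle$ on $K$ is unique for almost every $\xi$. For all Borel $B\subset K$ and $w\ge0$,*
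$$\int w(\xi)\,\mathbf 1\{Y_f(\xi)\in B\}\,d\xi=\int_Bp_{f,w}\,d\lambda .$$
*In particular, $p_\theta$ is the $\lambda$-density of $P_\theta$.*

*(ii) For every $y\in K$, the function $\theta\mapsto\log p_\theta(y)$ is concave on $\mathbb R^k$.*

Non-convexity of the forward problem does no harm because global optimality of a *fixed* point $y$ is a system of linear inequalities in $(\theta,\xi)$. The same inequalities force the symmetric matrix $H_{f_\theta}(y,\xi)$ to be positive semidefinite, which is where its determinant is log-concave.

### 3.1 Statement of main results

The statistical guarantee uses only the first of the following assumptions.

**[A1] Lipschitz features.** There is $L\ge1$ such that each context admits a function $g$ on $K$, of class $C^2$ on each stratum, for which $g+f_j$ and $g-f_j$ extend to convex $L$-Lipschitz functions on $\mathbb R^d$ for $j=1,\dots,k$.

**[A2] Access.** The learner has a separation oracle for $\Theta$ and can evaluate the features. For each observed context, a solver returns a minimizer of (1) for any $\theta\in\Theta$ and any $\xi$. At each observed decision, the learner knows the tangent space of the stratum, and the gradients and Hessians along it of $f_0,\dots,f_k$ and of the coordinate functions. Real arithmetic has unit cost.

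**[A3] Size.** The learner knows $b\ge1$ such that $R$, $L$, $1/\mathrm{vol}(\Theta)$, the volume $\lambda(K)$ of every context, and the norms of the Hessians in [A2] are at most $2^b$.

Condition [A1] holds for convex Lipschitz features, with $g=\sum_{j\ge1}f_j$. It also holds for features that are $C^2$ on $\mathbb R^d$, with $g$ a multiple of $|y|^2$. It does not restrict $f_0$. Under linear constraints, the local data in [A2] are read off from the active constraints. The number $b$ plays the role of the input length; see Section 4.

**Theorem 1** (Sample complexity). *Assume [A1]. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*
$$n\cdot\mathrm{err}(\theta)\ \le\ \tfrac12\big(\ell_n(\theta^*)-\ell_n(\theta)\big)+k\log\big(1+4RLk\sqrt d\,n^2\big)+\log(e/\delta).$$

For a maximizer of (3), the first term is at most zero. The dimension of the decisions enters only through a logarithm. The number of constraints, the gaps between competing solutions, and lower bounds on curvature do not enter at all.

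**Theorem 2** (Polynomial-time learning). *Assume [A1]–[A3], and let $\varepsilon,\delta\in(0,1/2)$. Given*
$$n=\Big\lceil \frac C\varepsilon\Big(k\log\frac{2RLkd}{\varepsilon}+\log\frac1\delta\Big)\Big\rceil$$
*samples, a randomized algorithm returns $\hat\theta\in\Theta$ with $\mathrm{err}(\hat\theta)\le\varepsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(d,k,b,1/\varepsilon,1/\delta)$ arithmetic operations and oracle calls.*

Ahuja and Orlin [1] showed that noiseless inverse optimization with a linear cost is tractable whenever the forward problem is, by using the solver as a separation oracle. Theorem 2 uses the solver in the same way, and gives a statistical counterpart for nonlinear costs.

**Corollary 1** (Adaptive contexts). *Assume [A1]–[A3], and let each $u_i$ be chosen by an adversary who sees the past. In round $i$, before seeing $y_i$, the learner can produce a polynomial-time sampler with law $Q_i$ such that, with probability at least $1-\delta$,*
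$$\sum_{i=1}^n\mathrm{Hel}^2\big(Q_i,P_{\theta^*}(\cdot\mid u_i)\big)\le Ck\log\frac{2RLkdn}{\delta}.$$

We next compare our rate with the best possible one and with moment matching. The Fenchel–Young estimator minimizes over $\Theta$ the convex function
$$\frac1n\sum_{i=1}^n\Big(f_\theta(y_i)-\mathbb E_\xi\min_{z\in K}\{f_\theta(z)-\langle\xi,z\rangle\}\Big).\tag{4}$$

**Proposition 1** (Lower bounds). *(i) For every $k$ and $\varepsilon\le c$, there is a context with $d=k$ and $R=L=1$ on which any estimator needs $ck/\varepsilon$ samples to reach error $\varepsilon$ with probability $2/3$ for all $\theta^*$.*

*(ii) For every $A\ge64$, there is a linear program with $k=1$, $d=2$, $R=1$, $L=2$ and $b=O(\log A)$ on which the following holds. If $n\le A/64$, the minimizer of (4) has total variation error at least $1/3$ with probability at least $3/16$.*

On the instance in (ii), the sample size in Theorem 2 does not depend on $A$. The separation is therefore exponential in the input length.

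Inverse optimization is often treated together with inverse equilibrium problems, where $\nabla f_\theta$ is replaced by a monotone operator [5]. With hidden shocks, the two problems differ in complexity.

**Theorem 3** (Equilibria are hard). *Let the decision solve $B_\theta Y=\xi$ in $\mathbb R^2$. Here the context specifies a matrix $B_\theta$ that is affine in $\theta\in[-1,1]^k$ and satisfies $B_\theta+B_\theta^{\mathsf T}=2I$ and $\|B_\theta\|\le4$. Unless $\mathrm{NP}=\mathrm{RP}$, no $\mathrm{poly}(k,1/\varepsilon)$-time algorithm returns $\hat\theta\in[-1,1]^k$ with $\mathrm{err}(\hat\theta)\le\varepsilon$ with probability $2/3$ on all such instances.*

### 3.2 Outline of main analysis

The main statistical difficulty is that $\log p_\theta(y)$ is not Lipschitz in $\theta$. It drops to $-\infty$ once no shock makes $y$ optimal. We use a monotonicity property instead. Adding a convex function to the objective can only enlarge the set $\partial f(y)$, up to translation, and can only increase the determinant in (2). This gives pointwise upper envelopes for the densities, to which the classical bracketing argument [30] applies.

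For computation, we never evaluate the integral (2). We sample the parameter and the unobserved parts of the shocks together from one log-concave density. By concavity, the sampled parameter maximizes $\ell_n$ up to an additive $O(k)$, and Theorem 1 tolerates this loss.

### 3.3 The lifted density and supporting lemmas

Let the columns of $N_i$ be an orthonormal basis of the normal space at $y_i$. For a vector $\nu_i$ of the same dimension as that space, put $\xi_i=\operatorname{grad}f_\theta(y_i)+N_i\nu_i$. Define

$$\Psi(\theta,\nu_1,\dots,\nu_n)=\mathbf 1\{\theta\in\Theta\}\prod_{i=1}^n\gamma(\xi_i)\,\det H_{f_\theta}(y_i,\xi_i)\,\mathbf 1\{\xi_i\in\partial f_\theta(y_i)\},\tag{5}$$

where the $i$-th factor uses the context $u_i$. Integrating out the $\nu_i$ gives $e^{\ell_n(\theta)}$ on $\Theta$. The total mass is thus $Z_n=\int_\Theta e^{\ell_n(\theta)}d\theta$. The algorithm draws a point approximately from $\Psi/Z_n$ and returns its $\theta$-component.

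The first lemma supplies the envelopes.

**Lemma 2** (Envelopes). *Assume [A1] and fix a context. Let $\theta'\in\mathbb R^k$ and $0<\eta\le1/(2L\sqrt d)$. There is a function $\bar p$ with $\int\bar p\,d\lambda\le1+4L\sqrt d\,\eta$ such that $p_\theta\le\bar p$ on $K$ whenever $\|\theta-\theta'\|_1\le\eta$. Consequently, $\mathrm{TV}(P_\theta,P_{\theta'})\le4L\sqrt d\,\|\theta-\theta'\|_1$ for all $\theta,\theta'$.*

The second shows that $\Psi$ has enough mass to be found without a starting point.

**Lemma 3** (Control of the mass). *Assume [A1] and [A3], and allow adaptive contexts. Let $\delta\in(0,1)$ and $\kappa=\delta/(8nkRL\sqrt d)$. With probability at least $1-4\delta$,*
$$Z_n\ \ge\ \kappa^k\,\mathrm{vol}(\Theta)\,\max\big\{\delta\,2^{-bn},\ \tfrac12e^{\ell_n(\theta^*)}\big\}.$$

The third collects standard facts in the form we need.

**Lemma 4** (Log-concave sampling). *Let $V:\mathbb R^D\to\mathbb R\cup\{\infty\}$ be convex, and let $X$ have density proportional to $e^{-V}$.*

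*(i) If $V(x_0)<\infty$, then $\Pr[V(X)>V(x_0)+t]\le2^De^{-t/2}$ for all $t>0$.*

*(ii) Suppose that $V$ is lower semicontinuous, $e^{-V}\le2^q$, $\int e^{-V}\ge2^{-q}$, and $\{V<\infty\}$ lies in the ball of radius $2^q$. Suppose that an oracle, queried at $x$, returns the value and a subgradient if $V(x)<\infty$, and otherwise a hyperplane separating $x$ from $\{V<\infty\}$. Then $X$ can be sampled within total variation $\delta$ in time $\mathrm{poly}(D,q,1/\delta)$.*

## 4 Examples

*(i) Convex programs with linear constraints.* Let $K\subset[-A,A]^d$ be a polytope with $r$ constraints. Let the features be $C^2$ and let $f_\theta$ be convex for $\theta\in\Theta$. The strata are the relative interiors of the faces, so $\lambda(K)\le2^r(1+2A\sqrt d)^d$. The matrix $H$ is the restriction of $\nabla^2f_\theta(y)$ to the face. Optimality of $y$ means that $\xi-\nabla f_\theta(y)$ lies in the normal cone. If the active constraints are linearly independent, this test and the corresponding cut require only a linear system, so no solver is needed.

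For instance, take $K=[0,1]^d$ and $f(y)=\frac12y^{\mathsf T}By-a^{\mathsf T}y$ with unknown $a$ and $B\succeq0$. Put $v=By-a$ and $F=\{i:0<y_i<1\}$. Then (2) reads
$$p(y)=\det(B_{FF})\prod_{i\in F}\phi(v_i)\prod_{y_i=0}\Phi(v_i)\prod_{y_i=1}\Phi(-v_i).$$
This model is learned in polynomial time from $\tilde O(d^2/\varepsilon)$ samples, even if $B$ is singular.

*(ii) Ground states of Ising models.* Take $K=\{-1,1\}^d$ and $f(y)=-\sum_{\{i,j\}\in E}J_{ij}y_iy_j-\sum_ia_iy_i$, with $J_{ij}\in[0,R]$ and $a_i\in[-R,R]$. This is the pairwise perturb-and-MAP model [23] with Gaussian noise. The strata are points, $\lambda(K)=2^d$, and [A1] holds with $g=|y|^2/2$ and $L=\sqrt d+2$. The solver is a minimum cut. Hence $\tilde O((d+|E|)/\varepsilon)$ ground states suffice in polynomial time. The coupling strength enters both bounds only through $\log R$.

*(iii) Mixed-integer programs.* In (i), require some coordinates to be integers and drop convexity. The strata are the faces of the slices obtained by fixing the integer coordinates, and the bound on $\lambda(K)$ grows by at most $(2A+1)^d$. Theorem 2 then applies with polynomially many calls to a global solver.

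## 5 Discussion and Future Work

For an agent who minimizes a linearly parametrized cost under hidden Gaussian shocks, learning reduces in polynomial time to solving the agent's problem, at a nearly optimal sample size. The reduction needs no convexity. By Theorem 3, it does need the decisions to come from minimization.

The results assume a correct model, a known shock law, and exact observation of the decisions, including which constraints bind. The running time is proved for real arithmetic and exact solvers. Its exponent is large, and we have not tested the algorithm numerically. Natural next steps are faster gradient methods for (3), measurement error in the decisions, and unknown constraints.

## References

[1] R. Ahuja, J. Orlin. Inverse optimization. *Operations Research*, 2001.

[2] A. Aswani, Z.-J. Shen, A. Siddiq. Inverse optimization with noisy data. *Operations Research*, 2018.

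[3] M.-F. Balcan, A. Daniely, R. Mehta, R. Urner, V. Vazirani. Learning economic parameters from revealed preferences. *WINE*, 2014.

[4] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.

[5] D. Bertsimas, V. Gupta, I. Paschalidis. Data-driven estimation in equilibrium using inverse optimization. *Mathematical Programming*, 2015.

[6] J. Birge, X. Li, C. Sun. Learning from stochastically revealed preference. *NeurIPS*, 2022.

[7] A. Caplin, B. Nalebuff. Aggregation and imperfect competition: on the existence of equilibrium. *Econometrica*, 1991.

[8] T. Chan, N. Sandholtz, N. Yousefi. Uncertainty quantification in data-driven inverse optimization via Bayesian inference. arXiv:2605.25288, 2026.

[9] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 1996.

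[10] M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 1991.

[11] L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[12] P. Fatemi, H. Maskan, S. Sra, P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.

[13] D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.

[14] A. Gane, T. Hazan, T. Jaakkola. Learning with maximum a-posteriori perturbation models. *AISTATS*, 2014.

[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] A. Kalavasis, A. Mehrotra, M. Zampetakis, F. Zhou, Z. Zhu. Mean estimation from coarse data: characterizations and efficient algorithms. arXiv:2602.23341, 2026.

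[17] A. Keshavarz, Y. Wang, S. Boyd. Imputing a convex objective function. *IEEE International Symposium on Intelligent Control*, 2011.

[18] S. Kim, R. Ma, D. Mesa, T. Coleman. Efficient Bayesian inference methods via convex optimization and optimal transport. *ISIT*, 2013.

[19] L. Lovász. Coverings and colorings of hypergraphs. *Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1973.

[20] L. Lovász, S. Vempala. Hit-and-run from a corner. *SIAM Journal on Computing*, 2006.

[21] P. Mohajerin Esfahani, S. Shafieezadeh-Abadeh, G. Hanasusanto, D. Kuhn. Data-driven inverse optimization with imperfect information. *Mathematical Programming*, 2018.

[22] R. Olsen. Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica*, 1978.

[23] G. Papandreou, A. Yuille. Perturb-and-MAP random fields. *ICCV*, 2011.

[24] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

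[25] A. Rayas, R. Anguluri, G. Dasarathy. Learning the structure of large networked systems obeying conservation laws. arXiv:2206.07083, 2022.

[26] D. Tarlow, R. Adams, R. Zemel. Randomized optimum models for structured prediction. *AISTATS*, 2012.

[27] X. Tian Harris, S. Panigrahi, J. Markovic, N. Bi, J. Taylor. Selective sampling after solving a convex problem. Preprint, 2016.

[28] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[29] T. Wales, A. Woodland. Estimation of consumer demand systems with binding non-negativity constraints. *Journal of Econometrics*, 1983.

[30] W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

[31] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## Appendix

**Overview:** We prove the four lemmas, then the upper bounds, and then the lower bounds. We use the following published results.

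- *Area formula* [11]. If $\Xi$ is a $C^1$ map from an open subset of $\mathbb R^d$ to $\mathbb R^d$, then for Borel $S$ and $w\ge0$, $\int_Sw(\Xi)\,|\det D\Xi|=\int w(\xi)\,\#(S\cap\Xi^{-1}(\xi))\,d\xi$.
- *Prékopa's theorem* [24]. Marginals of log-concave functions are log-concave.
- *Sampling convex bodies* ([15, §4.6] for rounding; [10, 20] for sampling). Suppose a convex body in $\mathbb R^D$ has a separation oracle, has volume at least $2^{-q}$, and lies in the ball of radius $2^q$. Then its uniform law can be sampled within total variation $\delta$ in time $\mathrm{poly}(D,q,1/\delta)$.

### Proof of Lemma 1

(i) The function $\xi\mapsto\max_{y\in K}\{\langle\xi,y\rangle-f(y)\}$ is finite and convex, and every maximizer is a subgradient of it. It is differentiable almost everywhere, so the maximizer is almost everywhere unique.

By countable additivity, we may assume that $B$ lies in the image of a single $C^2$ chart $t\mapsto y(t)$ of an $m$-dimensional stratum. We may also assume that the chart carries a $C^1$ orthonormal normal frame $N(t)$. Define the $C^1$ map
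$$\Xi(t,\nu)=\operatorname{grad}f(y(t))+N(t)\nu,\qquad\nu\in\mathbb R^{d-m}.$$
It satisfies $Dy(t)^{\mathsf T}\,\Xi(t,\nu)=\nabla(f\circ y)(t)$. Differentiating in $t$ gives
$$Dy^{\mathsf T}\,\partial_t\Xi=\nabla^2(f\circ y)-\sum_{a=1}^d\Xi_a\nabla^2y_a .$$
The right side is the Hessian, in this chart, of $f-\langle\xi,\cdot\rangle$ with $\xi=\Xi(t,\nu)$ held fixed. That function has a critical point at $y(t)$. The right side therefore equals $G^{\mathsf T}HG$, where $H=H_f(y(t),\xi)$ and $G$ is the $m\times m$ matrix of $Dy$ in an orthonormal tangent basis. Since $\partial_\nu\Xi=N$,
$$[\,Dy\ \ N\,]^{\mathsf T}D\Xi=\begin{pmatrix}G^{\mathsf T}HG&0\\ *&I\end{pmatrix}.$$
As $|\det[\,Dy\ \ N\,]|=|\det G|$, we get $|\det D\Xi|=|\det G|\,|\det H|$.

Apply the area formula to the Borel set $S=\{(t,\nu):y(t)\in B,\ \Xi(t,\nu)\in\partial f(y(t))\}$. The preimages of $\xi$ in $S$ correspond one-to-one to the minimizers that lie in $B$. For almost every $\xi$, their number is therefore $\mathbf 1\{Y_f(\xi)\in B\}$. On $S$ we have $H\succeq0$, and $|\det G|\,dt$ is the volume element of the stratum. Integrating first in $\nu$ gives the claim. The cases $m=0$ and $m=d$ are included, with $t$ or $\nu$ absent.

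(ii) Fix $y$ and put $\xi=\operatorname{grad}f_\theta(y)+N\nu$, which is affine in $(\theta,\nu)$. For each $z\in K$, the inequality
$$f_\theta(z)-\langle\xi,z\rangle\ge f_\theta(y)-\langle\xi,y\rangle\tag{6}$$
is affine in $(\theta,\nu)$. Hence $\{(\theta,\nu):\xi\in\partial f_\theta(y)\}$ is closed and convex. On this set, $H_{f_\theta}(y,\xi)$ is positive semidefinite and affine in $(\theta,\nu)$, so its determinant is log-concave. The factor $\gamma(\xi)$ is log-concave too. The integrand of (2) is thus jointly log-concave in $(\theta,\nu)$, and Prékopa's theorem finishes the proof. ∎

### Proof of Lemma 2

Put $\zeta=L\eta$, $F=f_{\theta'}+\eta g$ and $w(\xi)=\gamma(\xi)e^{\zeta|\xi|}$. We take $\bar p=p_{F,w}$. By Lemma 1(i) and Gaussian concentration,
$$\int\bar p\,d\lambda=\mathbb E\,e^{\zeta|\xi|}\le e^{\zeta\sqrt d+\zeta^2/2}\le e^{2\zeta\sqrt d}\le1+4\zeta\sqrt d,$$
where we used $2\zeta\sqrt d\le1$.

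Let $\Delta=\theta'-\theta$ satisfy $\|\Delta\|_1\le\eta$. Then
$$h:=F-f_\theta=\sum_{j=1}^k|\Delta_j|\,\big(g+\operatorname{sign}(\Delta_j)f_j\big)+(\eta-\|\Delta\|_1)\,g .$$
The function $g$ is the average of $g+f_1$ and $g-f_1$. So by [A1], $h$ extends to a convex $\zeta$-Lipschitz function. Fix $y\in K$ and a subgradient $v$ of this extension at $y$. Then $|v|\le\zeta$, and $y$ minimizes $h-\langle v,\cdot\rangle$ on $K$. For every $\xi\in\partial f_\theta(y)$, three facts follow.

- The point $y$ minimizes both $f_\theta-\langle\xi,\cdot\rangle$ and $h-\langle v,\cdot\rangle$, so $\xi+v\in\partial F(y)$.
- We have $H_F(y,\xi+v)=H_{f_\theta}(y,\xi)+H_h(y,v)\succeq H_{f_\theta}(y,\xi)\succeq0$.
- We have $\gamma(\xi)=\gamma(\xi+v)\,e^{\langle v,\xi+v\rangle-|v|^2/2}\le w(\xi+v)$.

Translation by $v$ preserves $(d-m)$-dimensional Lebesgue measure. Substituting in (2) gives $p_\theta(y)\le\bar p(y)$.

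For the last claim, let $\theta\neq\theta'$ and take $\eta=\|\theta-\theta'\|_1$. If $\eta>1/(2L\sqrt d)$, the bound is trivial. Otherwise $\mathrm{TV}=\int\max(p_\theta,p_{\theta'})\,d\lambda-1\le\int\bar p\,d\lambda-1$. ∎

### Proof of Lemma 3

Fix the rule that chooses the contexts. Under parameter $\theta$, the record of $n$ rounds has density $e^{\ell_n(\theta)}$ with respect to a measure that does not depend on $\theta$. This measure generates the contexts, and any random choices of the learner, by their own rules, and uses $\lambda$ for each decision. Its total mass is at most $2^{bn}$.

Let $\mathcal B=\theta^*+\kappa(\Theta-\theta^*)\subset\Theta$. Each $\theta\in\mathcal B$ satisfies $\|\theta-\theta^*\|_1\le2\kappa kR$. By Lemma 2 and a round-by-round coupling, the records under $\theta$ and $\theta^*$ are within total variation $8n\kappa kRL\sqrt d=\delta$. The same holds for their mixture over $\mathcal B$, whose density is
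$$\bar q=\frac1{\mathrm{vol}(\mathcal B)}\int_{\mathcal B}e^{\ell_n(\theta)}d\theta\ \le\ \frac{Z_n}{\kappa^k\,\mathrm{vol}(\Theta)} .$$
The event $\{\bar q<\delta2^{-bn}\}$ has probability at most $\delta$ under the mixture, and hence at most $2\delta$ under $\theta^*$. If the event $\{\bar q<\frac12e^{\ell_n(\theta^*)}\}$ has probability $\alpha$ under $\theta^*$, it has probability at most $\alpha/2$ under the mixture. This forces $\alpha\le2\delta$. A union bound completes the proof. ∎

### Proof of Lemma 4

(i) By convexity,
$$\int e^{-(V(x)+V(x_0))/2}dx\le\int e^{-V((x+x_0)/2)}dx=2^D\int e^{-V}.$$
That is, $\mathbb E\,e^{(V(X)-V(x_0))/2}\le2^D$. Apply Markov's inequality.

(ii) Let $V_*=\min V$ and $S_t=\{V\le V_*+t\}$. By (i), $S_{2D+2}$ carries at least half of the mass, so its volume is at least $2^{-2q-1}$. Contracting it towards a minimizer gives
$$\mathrm{vol}(S_1)\ge2^{-2q-1}(2D+2)^{-D}.$$
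Run the ellipsoid method from the ball of radius $2^q$, cutting with the oracle's hyperplane or subgradient. A cut made at a point outside $S_1$ retains all of $S_1$. By the volume bound, some point of $S_1$ is queried within $\mathrm{poly}(D,q)$ steps. The least value $V_0$ seen thus lies in $[V_*,V_*+1]$.

Put $U=V-V_0+1\ge0$. For an integer $D'\ge4$, consider the convex body
$$\mathcal K=\{(x,z)\in\mathbb R^D\times\mathbb R^{D'}:\ 0\le z_j\le1-U(x)/D'\ \text{ for all }j\}.$$
The oracle for $V$ gives a separation oracle for $\mathcal K$. The body lies in the ball of radius $2^q+\sqrt{D'}$. Its volume is at least $(1-2/D')^{D'}\mathrm{vol}(S_1)\ge\mathrm{vol}(S_1)/16$. We can therefore sample its uniform law within total variation $\delta/2$.

The $x$-marginal of that law has density proportional to $(1-U/D')_+^{D'}$, and
$$e^{-U}(1-U^2/D')\le(1-U/D')_+^{D'}\le e^{-U}.$$
So the marginal is within total variation $\mathbb E\,U(X)^2/D'$ of the law of $X$. By (i), $\mathbb E\,U(X)^2\le CD^2$. It suffices to take $D'$ of order $D^2/\delta$. ∎

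### Proof of Theorem 1

Let $\eta=1/(4L\sqrt d\,n^2)$. Cover $[-R,R]^k$ by cubes of side $2\eta/k$. Their set of centers $\mathcal C$ satisfies $|\mathcal C|\le(1+Rk/\eta)^k$. For each center, Lemma 2 gives an envelope $\bar p(\cdot\mid u)$ that dominates $p_\theta$ throughout the cube and has mass at most $1+n^{-2}$.

Put $\rho=\mathbb E_u\int\sqrt{\bar p\,p_{\theta^*}}\,d\lambda$. For each $\theta$ in the cube, $\sqrt{\bar p}\le\sqrt{p_\theta}+\sqrt{\bar p-p_\theta}$. The Cauchy–Schwarz inequality then gives
$$\rho\le1-\mathrm{err}(\theta)+1/n .$$
The product $\prod_i\sqrt{\bar p(y_i\mid u_i)/p_{\theta^*}(y_i\mid u_i)}$ has expectation $\rho^n$. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $|\mathcal C|\rho^n/\delta$ for all cubes at once. On this event, every $\theta\in\Theta$ satisfies
$$e^{(\ell_n(\theta)-\ell_n(\theta^*))/2}\le\frac{|\mathcal C|}{\delta}\,e^{1-n\,\mathrm{err}(\theta)}.$$
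Taking logarithms proves the theorem. ∎

### Proof of Theorem 2

Write "poly" for polynomials in $n,d,k,b$ and $\log(1/\delta)$, and let $\nu=(\nu_1,\dots,\nu_n)$. The function $\Psi$ in (5) is log-concave by the proof of Lemma 1(ii), and it has at most $k+nd$ variables. We verify the remaining hypotheses of Lemma 4(ii).

*Bounds.* By [A3], $\|H_{f_\theta}(y_i,\xi_i)\|\le2^b(1+kR+\sqrt d\,|\xi_i|)$. Also $|\nu_i|\le|\xi_i|$, because $\operatorname{grad}f_\theta(y_i)$ is tangent. Since $(1+x)^de^{-x^2/4}\le2^{\mathrm{poly}}$ for $x\ge0$,
$$\Psi(\theta,\nu)\le2^{\mathrm{poly}}\,e^{-|\nu|^2/4}\,\mathbf 1\{\theta\in\Theta\}.$$
By Lemma 3, $Z_n\ge2^{-\mathrm{poly}}$ with probability at least $1-4\delta$. We work on this event; outside it, the algorithm is stopped at its time limit. For a suitable $r_0=\mathrm{poly}$, the region $|\nu|>r_0$ carries at most a $\delta$ fraction of the mass. Let $V=-\log\Psi$ when $|\nu|\le r_0$, and $V=\infty$ otherwise. Then $V$ is convex and lower semicontinuous, and it meets the bounds of Lemma 4(ii) with $q=\mathrm{poly}$.

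*Oracle.* Given $(\theta,\nu)$, first test whether $\theta\in\Theta$ and $|\nu|\le r_0$, and separate if not. Then call the solver at $(\theta,\xi_i)$ for each $i$. There are three cases.

- For some $i$, the solver returns a point $z$ strictly better than $y_i$. Then (6) is a violated affine inequality that holds on $\{V<\infty\}$.
- Every $y_i$ is optimal, but some $H_i=H_{f_\theta}(y_i,\xi_i)$ has a null vector $e$. The affine function $e^{\mathsf T}H_ie$ vanishes at the query and is positive on $\{V<\infty\}$, so it separates.
- Every $y_i$ is optimal and every $H_i\succ0$. On its domain, $V$ equals $\sum_i(|\xi_i|^2/2-\log\det H_i)$ plus a known constant. The gradient of this expression is a subgradient of $V$.

*Accuracy.* Lemma 4(ii) now yields, in polynomial time, a point whose $\theta$-component $\hat\theta\in\Theta$ is within total variation $2\delta$ of the density $e^{\ell_n}/Z_n$ on $\Theta$. This density is log-concave by Lemma 1(ii). Apply Lemma 4(i) to it with $D=k$ and $x_0=\theta^*$. With probability at least $1-3\delta$,
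$$\tfrac12\big(\ell_n(\theta^*)-\ell_n(\hat\theta)\big)\le k\log2+\log(1/\delta).$$
Combining this with Theorem 1, with overall probability at least $1-8\delta$,
$$n\cdot\mathrm{err}(\hat\theta)\le k\log\big(2+8RLk\sqrt d\,n^2\big)+2\log(1/\delta)+1 .$$
Replace $\delta$ by $\delta/8$. For the stated $n$ and large enough $C$, the right side is at most $n\varepsilon$. ∎

### Proof of Corollary 1

We use the telescoping property of Bayes mixtures, as in [31]. Let $\bar Q_i$ be the mixture of $P_\theta(\cdot\mid u_i)$ under the density $e^{\ell_{i-1}}/Z_{i-1}$ on $\Theta$. If $Z_{i-1}=0$, use the uniform density instead. Let $\bar q_i$ be the density of $\bar Q_i$, and put $h_i^2=\mathrm{Hel}^2(\bar Q_i,P_{\theta^*}(\cdot\mid u_i))$.

Since $(1-x)e^x\le1$, the partial products of $e^{h_i^2}\sqrt{\bar q_i(y_i)/p_{\theta^*}(y_i\mid u_i)}$ form a nonnegative supermartingale. Moreover, $\prod_{i\le n}\bar q_i(y_i)=Z_n/\mathrm{vol}(\Theta)$. By Markov's inequality and Lemma 3, with probability at least $1-5\delta$,
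$$\sum_{i=1}^nh_i^2\le\log\frac1\delta+\frac12\log\frac{e^{\ell_n(\theta^*)}\,\mathrm{vol}(\Theta)}{Z_n}\le\log\frac1\delta+\frac k2\log\frac1\kappa+\frac12\log2 .$$

To define $Q_i$, run the sampler from the proof of Theorem 2 on the first $i-1$ observations, with $\delta/n$ in place of $\delta$. Then draw a fresh shock and solve (1) in context $u_i$. By Lemma 3 and a union bound, with probability at least $1-4\delta$ we have $\mathrm{TV}(Q_i,\bar Q_i)\le2\delta/n$ for all $i$. The triangle inequality for Hellinger distance bounds the total error of the $Q_i$ by $2\sum_ih_i^2+4\delta$. Rescaling $\delta$ completes the proof. ∎

### Proof of Proposition 1

(i) Take $K=\{-1,1\}^k$, $f_0=0$, $f_j(y)=y_j$ and $\Theta=[-1,1]^k$. The coordinates $Y_j=\operatorname{sign}(\xi_j-\theta_j)$ are independent. For $\tau\le1$, any two parameters in $\{-\tau,\tau\}^k$ give laws with Kullback–Leibler divergence at most $Ck\tau^2$. If they differ in at least $k/8$ coordinates, the squared Hellinger distance is at least $1-e^{-ck\tau^2}$. Choose $\tau^2$ to be a large constant times $\varepsilon/k$, so that this exceeds $4\varepsilon$. The Varshamov–Gilbert bound and Fano's inequality, or the two-point bound when $k$ is bounded, give $n\varepsilon\ge ck$ [28, Chapter 2].

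(ii) Take $K=[-A,A]\times[-1,1]$, $f_0=0$, $f_1(y)=y_1/\sqrt A+y_2$, $\Theta=[-1,1]$ and $\theta^*=0$. Under $\theta$, the decision is
$$Y=\big(A\operatorname{sign}(\xi_1-\theta/\sqrt A),\ \operatorname{sign}(\xi_2-\theta)\big).$$
Since $|\mathbb E\operatorname{sign}(\xi_1-x)|\le|x|$, we have $|\mathbb E_\theta f_1(Y)|\le2$ on $\Theta$. The derivative of (4) is $\frac1n\sum_if_1(y_i)-\mathbb E_\theta f_1(Y)$.

The sample mean is within $1$ of $\sqrt A\,S/n$, where $S$ is a sum of $n$ independent uniform signs. By the Paley–Zygmund inequality, $|S|\ge\sqrt n/2$ with probability at least $3/16$. If $n\le A/64$, the sample mean then has absolute value at least $3$. The derivative has constant sign on $\Theta$, so the minimizer is $\pm1$. The law of the second coordinate alone is then wrong by $\Phi(1)-\frac12>\frac13$ in total variation. ∎

### Proof of Theorem 3

It is NP-complete to decide whether a 3-uniform hypergraph has a two-coloring with no monochromatic edge [19]. Given a hypergraph on $k$ vertices, let $\mathcal A\subset\{0,1\}^k$ consist of the indicator vectors of its vertices and of its edges. Draw the context $a$ uniformly from $\mathcal A$, and set
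$$B_\theta=\begin{pmatrix}1&s\\-s&1\end{pmatrix},\qquad s=\langle a,\theta\rangle\in[-3,3].$$
This matrix satisfies the stated conditions, and $Y\sim\mathcal N(0,I_2/(1+s^2))$.

Suppose that $\theta^*\in\{-1,1\}^k$ is a valid coloring. Then $|s|=1$ in every context, so $Y\sim\mathcal N(0,I_2/2)$. Samples can thus be generated without knowing $\theta^*$.

By continuity, there is an absolute $c_0>0$ such that, for $|s|\le3$, squared Hellinger distance at most $c_0$ from this law forces $\frac34\le|s|\le\frac54$. Run the learner with $\varepsilon=c_0/|\mathcal A|$. With probability at least $2/3$, its output satisfies $\frac34\le|\langle a,\hat\theta\rangle|\le\frac54$ for every $a\in\mathcal A$.

The vertex contexts give $|\hat\theta_j|\ge\frac34$ for all $j$. An edge on which $\hat\theta$ had constant sign would then give $|s|\ge\frac94$, which is impossible. So $\operatorname{sign}(\hat\theta)$ is a valid coloring. A coloring can be checked in polynomial time, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
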